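# Which Covariates Are Nonlinear? The Price of Structure Discovery in Partially Linear Models

Claude

*Autonomous unpublished manuscript*

Methods of structure discovery decide from the data which covariates of a partially linear model are nonlinear. They are justified by an oracle property: at a fixed distribution, refitting the selected model estimates the linear coefficients as well as if the structure were known. In this article, we ask whether any procedure can do so uniformly. Suppose that the nonlinear part is an $s$-Hölder function of $q$ out of $d$ covariates, with $d$ fixed, and that the design density is bounded above and below but unknown. If $s\ge q/2$, the root-$n$ rate survives. If $s<q/2$ and $s\le 1$, we show that not knowing the structure lowers the minimax exponent for a linear coefficient from $2s/(q+2s)$ to
$$\max\Big\{\frac sq,\ \frac{2s}{q+4s},\ \frac{2s}{d+2s}\Big\}.$$
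The loss is a power of $n$, and a choice between two candidate structures already causes all of it. For $1<s<q/2$, the formula remains exact, and the loss polynomial, whenever its first term is the largest. For partially linear additive models we find the exponent for every smoothness and every number of nonlinear terms. The lower bounds use linear independence of hypergraph homomorphism functions to construct priors on the design.

KEY WORDS: Minimax rate; Model selection; Oracle property; Random design; Semiparametric regression.

## 1. INTRODUCTION

A partially linear model lets the analyst report an ordinary slope for one covariate while adjusting flexibly for others. Given iid observations $(y_i,x_i,\mathbf z_i)$, $i=1,\dots,n$, with $x_i\in[0,1]$ and $\mathbf z_i\in[0,1]^d$, consider
$$y_i=\beta x_i+\boldsymbol\gamma^{\mathrm T}\mathbf z_i+f(\mathbf z_{i,S})+\epsilon_i. \tag{1.1}$$
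The target is $\beta$. The set $S\subset\{1,\dots,d\}$, of size $q\ge1$, lists the nonlinear covariates and is called the structure.

Zhang, Cheng, and Liu (2011) proposed learning the structure from the data. For additive nonlinear effects, they showed that their LAND procedure is selection consistent under a tensor product design, and that refitting then gives the rates available when the structure is known. Related procedures are due to Huang, Wei, and Ma (2012) and Lian, Liang, and Ruppert (2015). These guarantees concern nonlinear effects that are strong enough to be detected. Leeb and Pötscher (2008) showed that estimators with such an oracle property can have poor maximal risk, but their argument leaves open whether some other estimator matches the oracle.

This leads to our question: *how much accuracy in $\beta$ must every estimator lose because $S$ is unknown?* One might expect no loss of rate, since there are only $\binom dq$ candidates and $d$ is fixed.

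The closest minimax results do not answer this question. Robins et al. (2008, 2009) obtained rates slower than root-$n$ for semiparametric functionals with rough nuisance functions. Yu, Levine, and Cheng (2019) treated high-dimensional partially linear additive models. For designs that are only bounded above and below, Aronow and Lopatto (2026) and Hou and Li (2026) found minimax exponents for the error variance and for conditional treatment effects. All of these works specify the nonparametric covariates in advance. Gu et al. (2026) and Hu and Simchi-Levi (2026) expressed the risk for $\beta$ through the errors of black-box learners. Bradic et al. (2019) found a cost of not knowing which regressors matter, with a growing number of candidates. Cai and Low (2004) studied linear functionals over unions of convex classes in white noise, where there is no design to learn.

We show that the cost can be a power of $n$, even with two candidates. For example, let $f$ be a Lipschitz function of three out of four covariates. The minimax rate is $n^{-2/5}$ if we know which three, and $n^{-1/3+o(1)}$ if we do not. To our knowledge, no polynomial cost of structure discovery in fixed dimension has been shown before.

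Section 2 defines the estimators, and Section 3 gives the upper and lower bounds. Section 4 treats additive models and known designs. Section 5 states what remains open. Proofs are in the Appendixes.

## 2. METHODOLOGY

### 2.1 Model Setup

For $s>0$, let $\ell=\lceil s\rceil-1$. A function on a unit cube belongs to $\mathcal C^s(L)$ if its partial derivatives of order at most $\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$. Let $D=\binom{q+\ell}{\ell}$, so that $D=1$ when $s\le1$. Write $g(\mathbf z)=\boldsymbol\gamma^{\mathrm T}\mathbf z+f(\mathbf z_S)$, and let $\mathbf y,\mathbf x,\mathbf g,\boldsymbol\epsilon$ be the vectors of sample values.

For $T\subset\{1,\dots,d\}$ and an integer $1/h$, divide the range of $\mathbf z_T$ into cubes of side $h$. Let $\mathcal S_T(h)$ consist of the functions of $\mathbf z_T$ that are polynomials of degree at most $\ell$ on each cube. For a collection $\mathcal T$ of such sets, let $\mathcal S(\mathcal T,h)$ be spanned by $z_1,\dots,z_d$ and the spaces $\mathcal S_T(h)$, $T\in\mathcal T$.

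Let $\mathbf P$ project $\mathbb R^n$ onto the orthogonal complement of the vectors of sample values of $\mathcal S(\mathcal T,h)$, and let $N$ be its rank. Least squares gives
$$\hat\beta(\mathcal T,h)=\frac{\mathbf x^{\mathrm T}\mathbf P\mathbf y}{\mathbf x^{\mathrm T}\mathbf P\mathbf x},\qquad \hat\sigma^2(\mathcal T,h)=\frac{\|\mathbf P(\mathbf y-\hat\beta\mathbf x)\|^2}{N},$$
with $0/0=0$. There may be far more cubes than observations. In that case only the few crowded cubes contribute.

### 2.2 Three Ways to Handle an Unknown Structure

The benchmark is the *oracle* estimator $\hat\beta_{\rm or}=\hat\beta(\{S\},h)$, with $h\asymp n^{-(D+1)/(qD+2s)}$. The following estimators do not use $S$.

1. The *pooled* estimator $\hat\beta_{\rm pool}$ fits all candidate structures together. Here $\mathcal T$ contains every set of size $q$, and $h\asymp n^{-1/q}$ is chosen so that $\dim\mathcal S(\mathcal T,h)\le n/2$.
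2. The *two-step* estimator is $\hat\beta_{\rm two}=\hat\beta(\{\hat S\},h)$, where $\hat S$ minimizes $\hat\sigma^2(\{T\},h)$ over $|T|=q$, and $h\asymp n^{-2/(q+4s)}$.
3. The *saturated* estimator $\hat\beta_{\rm sat}$ uses the single set $T=\{1,\dots,d\}$, with $h\asymp n^{-2/(d+2s)}$.

The ingredients are familiar. Cattaneo, Jansson, and Newey (2018) studied series fits with order $n$ terms. Robins et al. (2008) and Shen et al. (2020) estimated the variance from unusually close pairs.

## 3. THEORETICAL PROPERTIES

We fix $s,q,d$, constants $L,\sigma>0$ and $\Lambda>1$, and assume:

(C1) The errors are $N(0,\sigma^2)$ and independent of the covariates.

(C2) $f\in\mathcal C^s(L)$ and $\|\boldsymbol\gamma\|\le L$.

(C3) The density of $(x_i,\mathbf z_i)$ on $[0,1]^{1+d}$ lies between $1/\Lambda$ and $\Lambda$.

Condition (C3) is the design condition of Zhang, Cheng, and Liu (2011). Let $\mathcal P_S$ be the set of laws satisfying (1.1) and (C1)–(C3) with structure $S$. The minimax error over a class $\mathcal P$ is
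$$\mathcal E_n(\mathcal P)=\inf\Big\{r>0:\ \inf_{\hat\beta}\sup_{P\in\mathcal P}P(|\hat\beta-\beta|>r)\le\tfrac14\Big\}.$$
We compare $\mathcal E_n^{\rm or}=\mathcal E_n(\mathcal P_S)$ with $\mathcal E_n=\mathcal E_n(\bigcup_{|S|=q}\mathcal P_S)$. All $O_P$ statements are uniform over the class in question.

### 3.1 Convergence Rates

**Theorem 1.** Under (C1)–(C3):

(i) $\hat\beta_{\rm pool}-\beta=O_P(n^{-1/2}+n^{-s/q})$.

(ii) If $s\le1$ and $s\le q/4$, then $\hat\beta_{\rm two}-\beta=O_P(n^{-2s/(q+4s)})$.

(iii) If $s\le 1$ and $s<q/2$, then $\hat\beta_{\rm sat}-\beta=O_P(n^{-2s/(d+2s)})$.

(iv) If $s<q/2$, then $\hat\beta_{\rm or}-\beta=O_P(n^{-s(D+1)/(qD+2s)})$.

*Remark 1.* Part (ii) needs no minimum signal strength, and $\hat S$ may be wrong. Its proof shows that any structure with a small residual variance gives an accurate slope.

### 3.2 Minimax Optimality

The main work is the following lower bound, which holds for every $s>0$.

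**Theorem 2.** Let $S_+,S_-$ have size $q$, and put $u=|S_+\cup S_-|$. Suppose that
$$a>\frac sq,\qquad a\ge\frac{2s}{q+4s},\qquad a\ge\frac{2s}{u+2s}. \tag{3.1}$$
Then $\mathcal E_n(\mathcal P_{S_+}\cup\mathcal P_{S_-})\ge cn^{-a}$ for some $c>0$ and all large $n$.

To combine the two theorems, define
$$\rho=\max\Big\{\frac sq,\ \frac{2s}{q+4s},\ \frac{2s}{d+2s}\Big\}.$$
The first term is the largest exactly when $s\ge q/4$ and $d\ge 2q-2s$.

**Theorem 3.** (i) If $s\ge q/2$, then $\mathcal E_n\asymp\mathcal E_n^{\rm or}\asymp n^{-1/2}$.

(ii) If $s<q/2$ and $s\le1$, then
$$\mathcal E_n^{\rm or}\asymp n^{-2s/(q+2s)},\qquad \mathcal E_n=n^{-\rho+o(1)}.$$
If also $\rho>s/q$, then $\mathcal E_n\asymp n^{-\rho}$.

(iii) If $1<s<q/2$ and $\rho=s/q$, then $\mathcal E_n=n^{-\rho+o(1)}$.

In case (ii) with $d>q$, and in case (iii), the ratio $\mathcal E_n/\mathcal E_n^{\rm or}$ grows at least as a positive power of $n$.

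Table 1. Minimax exponents for $\beta$

| $s$ | $q$ | $d$ | $S$ known | $S$ unknown | Attained by |
|---|---|---|---|---|---|
| 1/8 | 1 | $\ge2$ | 1/5 | 1/6 | two-step |
| 1/3 | 1 | $\ge2$ | 2/5 | 1/3 | pooled |
| 1 | 3 | $\ge4$ | 2/5 | 1/3 | pooled |
| 1 | 6 | 7 | 1/4 | 2/9 | saturated |
| 1 | 6 | $\ge8$ | 1/4 | 1/5 | two-step |
| 2 | 5 | $\ge6$ | at least 7/17 | 2/5 | pooled |

*Remark 2.* The oracle rate in (ii) agrees with that of Robins et al. (2009) when the smoothness of $E(x\mid\mathbf z)$ is set to zero. We include it only as the benchmark. The lower bounds allow $\sigma$ to be known and $\Lambda$ to be arbitrarily close to one.

*Remark 3.* Here is the idea behind Theorem 2. View observation $i$ as an edge joining its $\mathbf z_{S_+}$-cube to its $\mathbf z_{S_-}$-cube. When there are many more cubes than observations, this graph is nearly a forest. On a forest, any numbers on the edges are differences of numbers on the vertices. We can therefore solve
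$$-\delta x_i+f_+(\mathbf z_{i,S_+})=\delta x_i+f_-(\mathbf z_{i,S_-}),$$
so the two structures fit equally well with different slopes. This is not yet a lower bound, because the solutions depend on the sample. We realize them as posterior means under a prior that draws the design density and the regression function together, before sampling. The three conditions in (3.1) control, in order, large components, second-order effects of close pairs, and cycles.

## 4. ADDITIVE STRUCTURES AND KNOWN DESIGNS

The LAND was developed for the additive model
$$y_i=\beta x_i+\boldsymbol\gamma^{\mathrm T}\mathbf z_i+\sum_{j\in S}f_j(z_{ij})+\epsilon_i. \tag{4.1}$$
We assume (C1)–(C3), with each $f_j\in\mathcal C^s(L)$. For $|S|=1$, this is (1.1) with $q=1$, and Theorem 3 covers every $s$. The next result covers all larger sizes.

**Theorem 4.** In model (4.1) with $|S|\ge2$, whether or not $S$ is known, the minimax error is of order $n^{-1/2}$ if $s\ge1/2$, and is $n^{-s+o(1)}$ if $s<1/2$.

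Thus, for $d\ge2$ and $1/4\le s<1/2$, one nonlinear covariate of unknown identity gives the same exponent as $d$ nonlinear covariates. For $s<1/4$, its exponent $2s/(1+4s)$ lies strictly between that of one known nonlinear covariate and that of two.

The loss in Theorem 3 also depends on the design being unknown.

**Proposition 1.** Suppose that the law of $\mathbf z_i$ in (1.1) is known, while $S$ and the conditional law of $x_i$ are unknown. Then $\beta$ can be estimated with error $O_P(n^{-1/2}+n^{-2s/(q+2s)})$.

The estimator is the second-order estimator of Robins et al. (2008), applied to the pooled space. For $s\le1$, knowing the law of $\mathbf z_i$ therefore restores the oracle rate of Theorem 3.

## 5. DISCUSSION

Structure discovery costs nothing in rate when $s\ge q/2$. This range includes the univariate second-order Sobolev components of Zhang, Cheng, and Liu (2011). Below that threshold, in the cases settled by Theorem 3 with $d>q$, no procedure has a uniform oracle property.

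Two questions remain open here. For model (1.1) with $1<s<q/2$ and $\rho>s/q$, Theorem 2 gives a lower bound, but we have not determined the exponent and do not claim that it is $\rho$. Where the exponent is $s/q<1/2$, we have not determined the factor $n^{o(1)}$.

## APPENDIXES

*Some Notations.* The constants $c,C>0$ do not depend on $n$ or on the law in the model, and may change between lines. The squared Hellinger distance is $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over product measures and bounded by the Kullback–Leibler divergence. The total variation distance is at most $H$.

### Appendix 1. Important Lemmas

The first two lemmas concern the fit in Section 2.1. Put $\Delta=\|\mathbf P\mathbf g\|/\sqrt N$.

**Lemma A.1.** Suppose that $N\to\infty$ in probability, uniformly. For any function $g$, with probability tending to one,
$$\hat\beta-\beta=O_P(\Delta+N^{-1/2}), \tag{A.1}$$
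$$c(\hat\beta-\beta)^2-O_P(N^{-1/2})\le\hat\sigma^2-\sigma^2\le2\Delta^2+O_P(N^{-1/2}). \tag{A.2}$$

*Proof.* Condition on $\mathbf z_1,\dots,\mathbf z_n$. The $x_i$ are then independent and bounded, with variances at least $\Lambda^{-2}/12$. Let $\bar{\mathbf x}$ be their mean vector. For a fixed orthogonal projection $\mathbf Q$ of rank $k$,
$$E\|\mathbf Q\mathbf x\|^2\ge\|\mathbf Q\bar{\mathbf x}\|^2+ck,\qquad \operatorname{var}\|\mathbf Q\mathbf x\|^2\le C(\|\mathbf Q\bar{\mathbf x}\|^2+k).$$
By Chebyshev's inequality, $\|\mathbf Q\mathbf x\|^2\ge ck$ with probability $1-O(1/k)$. Take $\mathbf Q$ to project onto $\operatorname{range}(\mathbf P)\cap\mathbf g^\perp$, so that $k\ge N-1$. With probability tending to one,
$$\|\mathbf P\mathbf x\|^2\ge\|\mathbf Q\mathbf x\|^2\ge cN.$$

Let $\zeta$ be the norm of the projection of $\boldsymbol\epsilon$ onto the span of $\mathbf P\mathbf x$ and $\mathbf P\mathbf g$. Then $\zeta=O_P(1)$ and $|\hat\beta-\beta|\le(\|\mathbf P\mathbf g\|+\zeta)/\|\mathbf P\mathbf x\|$. This proves (A.1).

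The residual vector is $\mathbf w+\mathbf P\boldsymbol\epsilon$, where $\mathbf w=(\beta-\hat\beta)\mathbf P\mathbf x+\mathbf P\mathbf g$. Its norm is at most $\|\mathbf P(\mathbf g+\boldsymbol\epsilon)\|$, by the definition of $\hat\beta$. Expanding both squared norms gives
$$\tfrac12\|\mathbf w\|^2-2\zeta^2\le N\hat\sigma^2-\|\mathbf P\boldsymbol\epsilon\|^2\le2\|\mathbf P\mathbf g\|^2+\zeta^2.$$
Now $\|\mathbf w\|\ge\|\mathbf Q\mathbf w\|=|\hat\beta-\beta|\,\|\mathbf Q\mathbf x\|$, and $\|\mathbf P\boldsymbol\epsilon\|^2=N\sigma^2+O_P(\sqrt N)$. This proves (A.2). □

**Lemma A.2.** Let $\mathcal T=\{T\}$, $|T|=k$, and $D_k=\binom{k+\ell}{\ell}$. Suppose that $nh^k=O(1)$ and $N_0=n(nh^k)^{D_k}\to\infty$. With probability tending to one, $N\ge cN_0$ and, if $S\subset T$, $\Delta\le Ch^s$.

*Proof.* Let $n_A$ count the observations in cube $A$. A nonzero polynomial vanishes only on a null set. Hence the polynomial evaluation matrix in $A$ has rank $\min(n_A,D_k)$ almost surely. It follows that $N'-d\le N\le N'$, where $N'=\sum_A(n_A-D_k)_+$.

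By (C3), $P(n_A>D_k)\ge c(nh^k)^{D_k+1}$. Increasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan 1983). So the number of cubes with $n_A>D_k$ has mean at least $cN_0$ and variance at most its mean. The first claim follows.

If $S\subset T$, interpolate $f$ exactly in the cubes with $n_A\le D_k$, and use a Taylor polynomial in the others. This gives
$$\|\mathbf P\mathbf g\|^2\le Ch^{2s}\sum_An_A1\{n_A>D_k\}\le C(D_k+1)h^{2s}N',$$
which proves the second claim. □

**Lemma A.3.** Suppose that two random vectors $\boldsymbol\mu_+,\boldsymbol\mu_-$ in $\mathbb R^k$ have norm at most $b\le\sigma$, and have equal mixed moments up to order $M$. After independent $N(0,\sigma^2I_k)$ noise is added, their laws satisfy $H^2\le C_{k,M}(b/\sigma)^{2M+2}$.

*Proof.* Take $\sigma=1$. The densities relative to $N(0,I_k)$ are
$$p_\pm(\mathbf y)=E\exp(\boldsymbol\mu_\pm^{\mathrm T}\mathbf y-\|\boldsymbol\mu_\pm\|^2/2)\ge \exp(-\|\mathbf y\|-1).$$
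Expand the exponential in $\boldsymbol\mu_\pm$ to order $M$. The polynomial terms have equal expectations, so
$$|p_+-p_-|\le Cb^{M+1}(1+\|\mathbf y\|)^{M+1}\exp(\|\mathbf y\|).$$
Integrate $(p_+-p_-)^2/p_+$ against the normal density. □

For the last lemma, fix integers $R$ and $m$. A *pattern* is a connected hypergraph with between $1$ and $m$ edges and one distinguished vertex, the root. Each vertex has a type in $\{1,\dots,R\}$ and lies in some edge. Each edge has the form $(b;v_1,\dots,v_R)$, where $b\in\{0,1\}$ is its mark and $v_r$ has type $r$. Edges may be repeated. We identify isomorphic patterns, so there are finitely many, say $G_1,\dots,G_J$.

For a finite label set $\Omega$ and a function $\kappa:\{0,1\}\times\Omega^R\to\mathbb R$, define
$$T_G(\kappa,\omega)=\sum_{\phi:\ \phi(\mathrm{root})=\omega}\ \prod_{(b;v_1,\dots,v_R)\in G}\kappa\big(b;\phi(v_1),\dots,\phi(v_R)\big),$$
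where $\phi$ ranges over maps from the vertices of $G$ to $\Omega$. The next lemma is a rooted version of the classical independence of homomorphism functions (Erdős, Lovász, and Spencer 1979; Lovász 2012).

**Lemma A.4.** There are $\Omega$, $\kappa^*$, and constants $t_0,B,C>0$ with the following properties for $0<t\le t_0$. The function $\kappa_t=1+t(\kappa^*-1)$ is positive. Let $\pi_{G,t}$ be the probability on $\Omega$ proportional to $T_G(\kappa_t,\cdot)$. Then there are functions $F_{G,t}$ on $\Omega$ such that, for all patterns $G,G'$,
$$\sum_\omega F_{G,t}(\omega)\pi_{G',t}(\omega)=1\{G=G'\},\qquad \|F_{G,t}\|_\infty\le Ct^{-B}. \tag{A.3}$$

*Proof.* First use the labels $\Omega_0=\{1,\dots,mR\}$, and regard $T_G(\kappa,1)$ as a polynomial in the entries of $\kappa$. Choose an injective labeling $\phi$ of $G$ with root label $1$, and consider its monomial.

Suppose that a labeling $\phi'$ of $G'$ with root label $1$ gives the same monomial. The edges of $G'$ and $G$ can then be matched one-to-one with equal marks and labels. Hence $\phi^{-1}\circ\phi'$ maps the vertices of $G'$ onto those of $G$, preserving types, root, and marked edges. So either $G'=G$ or $G'$ has more vertices than $G$. In a nontrivial linear combination of the polynomials, the chosen monomial of a pattern with the most vertices therefore cannot cancel. The polynomials are linearly independent.

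Consequently, there are $\kappa^{(1)},\dots,\kappa^{(J)}$ for which the matrix $\{T_{G_i}(\kappa^{(j)},1)\}_{i,j}$ is nonsingular. Put $\Omega=\Omega_0\times\{1,\dots,J\}$. Let $\kappa^*$ equal $\kappa^{(j)}$ when all $R$ labels lie in the $j$th copy of $\Omega_0$, and zero when they do not lie in one copy. Patterns are connected, so $T_G(\kappa^*,(1,j))=T_G(\kappa^{(j)},1)$.

Let $\mathbf A(t)=\{T_{G_i}(\kappa_t,(1,j))\}_{i,j}$. Its determinant is a polynomial in $t$ that is nonzero at $t=1$. Thus $|\det\mathbf A(t)|\ge ct^B$ on some interval $(0,t_0]$, which we shorten so that $\kappa_t>0$. Set
$$F_{G_k,t}\big((1,j)\big)=\{\mathbf A(t)^{-1}\}_{jk}\sum_\omega T_{G_k}(\kappa_t,\omega),$$
and set $F_{G_k,t}=0$ at all other labels. The identity in (A.3) follows from $\mathbf A\mathbf A^{-1}=I$, and the bound follows from Cramer's rule. □

### Appendix 2. Proof of Theorem 1

For the pooled fit, $N\ge n/2$, and Taylor approximation gives $\Delta\le Ch^s$. So (A.1) proves (i).

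For the saturated and oracle fits, Lemma A.2 applies with $N_0\asymp h^{-2s}$. By (A.1) the error is $O_P(h^s)$, which proves (iii) and (iv).

For (ii), Lemma A.2 applies to each of the finitely many candidates, with $N_0=n^2h^q\asymp h^{-4s}$. Use the left side of (A.2) for $\hat S$ and the right side for $S$:
$$c(\hat\beta_{\rm two}-\beta)^2\le\hat\sigma^2(\{\hat S\},h)-\sigma^2+O_P(h^{2s})\le\hat\sigma^2(\{S\},h)-\sigma^2+O_P(h^{2s})\le O_P(h^{2s}).\qquad\square$$

### Appendix 3. Proof of Theorem 2

We compare two mixtures, as in Robins et al. (2009). We also use Gaussian moment matching, as Wang et al. (2008) and Shen et al. (2020) did for variance estimation.

Put $h=n^{-a/s}$ and $\lambda=nh^q$. By (3.1), $\lambda$ is a negative power of $n$. Fix integers $m,M\ge2$ such that
$$n\lambda^m\le1,\qquad nh^{s(2M+2)}\le1. \tag{A.4}$$

**Step 1: The sample as a hypergraph.** Choose a smooth $\psi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{k\in\mathbb Z}\psi(\cdot-k)=1$. A *vertex* is a pair $v=(e,\mathbf k)$, with side $e\in\{+,-\}$ and $\mathbf k\in\mathbb Z^q$. Associate with it the box and function
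$$B_v=\{\mathbf z:\ \mathbf z_{S_e}/h-\mathbf k\in[-1,1)^q\},\qquad\psi_v(\mathbf z)=\psi^{\otimes q}(\mathbf z_{S_e}/h-\mathbf k).$$
Then $\psi_v$ vanishes outside $B_v$. Summing over either side gives $\sum_v\psi_v=1$ and $2^{-q}\le\sum_v\psi_v^2\le1$.

The type of $v$ is $(e,\mathbf k\bmod2)$, so there are $R=2^{q+1}$ types. The boxes of one type form a partition. Let $v_r(\mathbf z)$ be the vertex of type $r$ whose box contains $\mathbf z$. Observation $i$ defines the edge $(v_1(\mathbf z_i),\dots,v_R(\mathbf z_i))$.

Two observations are *$e$-linked* if they share a vertex of side $e$. The connected classes under $e$-links are the *$e$-clusters*. The connected classes under links of either side are the *components*. The *cluster graph* of a component has one node for each of its clusters. It has one edge for each observation, joining that observation's $+$-cluster to its $-$-cluster. Call a component *good* if it has at most $m$ observations and its cluster graph is a tree. Parallel edges count as a cycle.

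Each vertex $v$ used by a good component belongs to one cluster of its own side. Deleting the edge of observation $j$ splits the tree in two. Put $\eta_j(v)=1$ if the cluster of $v$ lies in the same piece as the $+$-cluster of $j$, and $\eta_j(v)=-1$ otherwise. Define
$$\Phi(v)=\sum_j\eta_j(v)x_j, \tag{A.5}$$
where the sum is over the component. All side-$e$ vertices of observation $i$ have the same value, which we denote by $\Phi_i^e$. Deleting an edge $j\ne i$ does not separate the two clusters of $i$. Therefore
$$\Phi_i^+-\Phi_i^-=2x_i. \tag{A.6}$$

Write $x=\sum_{l\ge1}2^{-l}x^{(l)}$ in binary. Let $G_{v,l}$ be the pattern formed by the component of $v$, rooted at $v$, with marks $x_j^{(l)}$. For a pattern $G$ whose cluster graph is a tree, let $\varphi(G)$ be (A.5) evaluated at the root, with the marks in place of the $x_j$. For other patterns, put $\varphi(G)=0$. Then $|\varphi|\le m$, and in a good component
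$$\Phi(v)=\sum_{l\ge1}2^{-l}\varphi(G_{v,l}). \tag{A.7}$$

**Step 2: The prior on the design.** Apply Lemma A.4, and put $t_l=t_1/l^2$ with $t_1\le t_0$. Let $U$ be an array of labels $U_v^{r,l}\in\Omega$, indexed by all vertices $v$, all $r\le R$, and all $l\ge1$. Under a reference law $\Pi_0$, these labels are iid uniform. Define
$$w_U(x,\mathbf z)=\prod_{r=1}^R\prod_{l\ge1}\kappa_{t_l}\big(x^{(l)};U^{r,l}_{v_1(\mathbf z)},\dots,U^{r,l}_{v_R(\mathbf z)}\big).$$
The product converges uniformly. For a small fixed $t_1$, it lies in $[\Lambda^{-1/2},\Lambda^{1/2}]$. Hence the density $p_U=w_U/\int w_U$ satisfies (C3).

Draw $U$ from the prior proportional to $(\int w_U)^n\,\Pi_0(dU)$. Given $U$, draw the design $\mathcal D=\{(x_i,\mathbf z_i)\}_{i\le n}$ iid from $p_U$. The normalizing integrals cancel, so the posterior law of $U$ is proportional to
$$\prod_{i=1}^nw_U(x_i,\mathbf z_i)\,\Pi_0(dU).$$
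This factorization has two consequences, given $\mathcal D$.

(a) The blocks of labels indexed by a component and a pair $(r,l)$ are mutually independent.

(b) If $v$ is used by a good component, then $U_v^{r,l}$ has law $\pi_{G_{v,l},t_l}$.

**Step 3: The priors on the regression function.** Take the $M+1$ nodes of Gauss–Hermite quadrature for $N(0,1)$. Let $\nu_\theta$ give each node a weight equal to the $N(\theta,1)$ expectation of its Lagrange polynomial. This signed measure has mass one and the same moments as $N(\theta,1)$ up to order $M$. Its weights are polynomials in $\theta$, and they are strictly positive at $\theta=0$. Define
$$K_l(\cdot\mid\omega)=\nu_0+\sum_GF_{G,t_l}(\omega)\big\{\nu_{c_02^{-l/2}\varphi(G)}-\nu_0\big\}.$$
For $c_0\le1$, each weight differs from the corresponding weight of $\nu_0$ by at most $Cc_0l^{2B}2^{-l/2}$. Fix $c_0>0$ so small that every $K_l(\cdot\mid\omega)$ is a probability.

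Given $U$, draw $\xi_{v,l}\sim K_l(\cdot\mid U_v^{r,l})$, where $r$ is the type of $v$. These draws are conditionally independent of each other and of $\mathcal D$. Put $\xi_v=\sum_l2^{-l/2}\xi_{v,l}$, which is bounded by a constant.

Let $v$ be used by a good component. By (b) and (A.3), the law of $\xi_{v,l}$ given $\mathcal D$ is $\nu_\theta$ with $\theta=c_02^{-l/2}\varphi(G_{v,l})$. By (a) and (A.7), it follows that
$$\text{given }\mathcal D,\quad\xi_v\text{ has the first }M\text{ moments of }N(c_0\Phi(v),1). \tag{A.8}$$

Let $\xi_v'$ be iid with law $\nu_0$, independent of everything else. Put $\tau=c_1h^s$ and $\delta=c_0\tau$, where $c_1\in(0,1]$ will be chosen last. With sums over the vertices of side $e$, define
$$\chi_e=\Big(\frac{2}{\sum_v\psi_v^2}-1\Big)^{1/2},\qquad f_e=\tau\sum_v\psi_v\,(\xi_v+\chi_e\xi_v').$$
The function $\chi_e\ge1$ is smooth and periodic in $\mathbf z_{S_e}/h$. Thus $f_e$ depends only on $\mathbf z_{S_e}$, and its derivatives of order $j\le\ell+1$ are bounded by $C\tau h^{-j}$. So $f_e\in\mathcal C^s(L)$ for small $c_1$. The two regression functions are
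$$\mu_+=-\delta x+f_+,\qquad\mu_-=\delta x+f_-.$$
Together with $p_U$, they define priors on $\mathcal P_{S_+}$ and $\mathcal P_{S_-}$, with $\beta=-\delta$ and $\beta=\delta$, respectively. Both priors give the same law to $\mathcal D$. Also $|\mu_\pm|\le C\tau$.

**Step 4: The distance given the design.** By (a), the responses in different components are independent given $\mathcal D$, under either mixture. We consider three kinds of component.

*Good components of any size.* By (A.8) and (A.6),
$$E\{\mu_+(x_i,\mathbf z_i)\mid\mathcal D\}=\delta(\Phi_i^+-x_i)=\delta(\Phi_i^-+x_i)=E\{\mu_-(x_i,\mathbf z_i)\mid\mathcal D\}. \tag{A.9}$$
The first moments agree, so Lemma A.3 bounds the contribution to $H^2$ by $C\tau^4$.

*Isolated observations.* These components are good, and a stronger bound holds. The vertices of the observation have distinct types, so their coefficients $\xi_v$ are conditionally independent by (a). Moreover, $(1+\chi_e^2)\sum_v\psi_v^2=2$. By (A.8) and (A.9), both values $\mu_\pm(x_i,\mathbf z_i)$ have the first $M$ moments of the same normal law, whose variance is $2\tau^2$. The contribution is at most $C\tau^{2M+2}$.

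*Components that are not good.* By convexity of the Kullback–Leibler divergence, a component with $k$ observations contributes at most $Ck\tau^2$.

Let $N_{\rm link}$ count the observations that are not isolated, and let $N_{\rm bad}$ count those outside good components. The conditional laws of $\mathbf y$ satisfy
$$H^2(\mathcal D)\le C\{n\tau^{2M+2}+N_{\rm link}\tau^4+N_{\rm bad}\tau^2\}. \tag{A.10}$$

**Step 5: Counting.** Condition on $U$, so that the design is iid with density at most $\Lambda$. An $e$-link to a given observation confines the $q$ coordinates in $S_e$ to intervals of length $4h$. It therefore has probability at most $Ch^q$, and $EN_{\rm link}\le Cn^2h^q$.

An observation in a component of size greater than $m$ begins a list of $m+1$ distinct observations in which each later one is linked to an earlier one. The expected number of such lists is at most $Cn\lambda^m$.

Now consider a component of size $k\le m$ whose cluster graph has a cycle. Let $i$ be an observation on a simple cycle. In the $+$-cluster of $i$, take a shortest chain of $+$-links from $i$ to the adjacent observation on the cycle, and let $j$ be the term after $i$. Define $j'$ in the same way on the $-$ side. The other clusters on the cycle do not contain $i$. Hence $j$ and $j'$, which may coincide, lie in a connected set of observations that excludes $i$.

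List that set first, then $i$, and then the rest of the component, so that each observation after the first is linked to an earlier one. Observation $i$ has links of both sides to earlier observations. This confines all $u$ of its coordinates in $S_+\cup S_-$, an event of conditional probability at most $Ch^u$. The expected number of such lists is at most
$$Cn^kh^{q(k-2)}h^u=Cn^2h^u\lambda^{k-2}.$$
Summing over $2\le k\le m$ gives
$$EN_{\rm bad}\le C(n\lambda^m+n^2h^u). \tag{A.11}$$

By (3.1), $n^2h^{q+4s}\le1$ and $n^2h^{u+2s}\le1$. Together with (A.4), (A.10), and (A.11), this yields $EH^2(\mathcal D)\le Cc_1^2$, where $C$ does not depend on $c_1$.

Choose $c_1$ so that this bound is at most $1/25$. The two mixtures are then within $1/5$ in total variation. Any test between them, including one based on the sign of an estimator, errs with probability at least $2/5$ under one of them. So every estimator satisfies $P(|\hat\beta-\beta|\ge\delta)\ge2/5$ for some $P\in\mathcal P_{S_+}\cup\mathcal P_{S_-}$. Since $\delta=c_0c_1n^{-a}$, the theorem follows. □

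### Appendix 4. Proofs of Theorems 3 and 4 and Proposition 1

*Proof of Theorem 3.* Take the uniform design, $g=0$, and $\beta=\pm cn^{-1/2}$ with $c$ small. The usual two-point argument gives a lower bound of order $n^{-1/2}$. With Theorem 1(i), this proves (i).

For (ii) and (iii), choose $S_\pm$ with $u=\min(d,2q)$. Since $2s/(2q+2s)<s/q$, we have $\rho\ge2s/(u+2s)$. Theorem 2 thus applies to every $a>\rho$, and to $a=\rho$ when $\rho>s/q$. Theorem 1(i)–(iii) gives the matching upper bounds. Here the two-step estimator is needed only when $2s/(q+4s)>s/q$, that is, when $s<q/4$.

The oracle rate in (ii) follows from Theorem 1(iv) and from Theorem 2 with $S_+=S_-$ and $a=2s/(q+2s)$.

Finally, if $s<q/2$ and $d>q$, each term of $\rho$ is smaller than $2s/(q+2s)$. Also $s/q<s(D+1)/(qD+2s)$ whenever $s<q/2$. These inequalities and Theorem 1(iv) give the last assertion. □

*Proof of Theorem 4.* The pooled fit with $q=1$ has $\Delta\le Ch^s$ in model (4.1), so (A.1) gives the upper bounds. The root-$n$ lower bound is as above. For the remaining bound, suppose that $S$ is known and contains $1$ and $2$. Fix $a>s$, and use Appendix 3 with $q=1$, $S_+=\{1\}$, and $S_-=\{2\}$.

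As in Richardson extrapolation, choose numbers $b_1,\dots,b_I$ such that
$$\sum_jb_j\ne0,\qquad\sum_jb_j^k=0\quad\text{for odd }k\text{ with }3\le k\le M.$$
To obtain them, solve the Vandermonde system $\sum_{i=1}^M\alpha_ii^k=1\{k=1\}$, $k=1,3,\dots,2M-1$. Scale its rational solution to integers, and take $|\alpha_i|$ copies of $\operatorname{sign}(\alpha_i)\,i$.

Use $I$ copies of the labels and coefficients in Steps 2 and 3. Replace $w_U$ throughout by the product of the $I$ weight functions, decreasing $t_1$ so that (C3) still holds and choosing $c_0$ afterward. Given $\mathcal D$, the copies are iid. Put
$$\mu=\sum_jb_j\big(\mu_+^{(j)}-\mu_-^{(j)}\big).$$
For small $c_1$, both $\mu$ and $-\mu$ belong to model (4.1). Their slopes are $\mp2\delta\sum_jb_j$.

On a good component, the vector of values of $\mu$ has conditional mean zero by (A.9). Its joint cumulants of order $k$ are $\sum_jb_j^k$ times those of one copy. So all odd cumulants, and hence all odd moments, vanish up to order $M$. Thus $\mu$ and $-\mu$ have equal conditional moments up to order $M$ on every good component. Lemma A.3 and (A.11) give
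$$EH^2(\mathcal D)\le C\{n\tau^{2M+2}+\tau^2(n\lambda^m+\lambda^2)\}\le Cc_1^2.$$
As before, the minimax error is at least $cn^{-a}$. This holds for every $a>s$. □

*Proof of Proposition 1.* Let $\mathcal T$ contain all sets of size $q$, and take $h\asymp n^{-2/(q+2s)}$. Let $\Pi$ be the projection onto $\mathcal S(\mathcal T,h)$ in $L_2$ of the known law of $\mathbf z$, and let $K$ be its kernel. Define
$$V(\mathbf w)=\frac1n\sum_ix_iw_i-\frac1{n(n-1)}\sum_{i\ne j}x_iK(\mathbf z_i,\mathbf z_j)w_j,\qquad\hat\beta=\frac{V(\mathbf y)}{V(\mathbf x)}.$$
Then $\hat\beta-\beta=V(\mathbf g+\boldsymbol\epsilon)/V(\mathbf x)$. With $\bar x(\mathbf z)=E(x\mid\mathbf z)$,
$$EV(\mathbf g+\boldsymbol\epsilon)=\langle\bar x,g-\Pi g\rangle=O(h^s),\qquad EV(\mathbf x)=Ex^2-\|\Pi\bar x\|^2\ge\Lambda^{-2}/12.$$
For both statistics, the first-order Hoeffding projections have bounded variance, because $\Pi$ is a contraction and $x$ and $g$ are bounded. Also $EK^2(\mathbf z_1,\mathbf z_2)=\dim\mathcal S(\mathcal T,h)\le Ch^{-q}$. Both variances are therefore $O(n^{-1}+n^{-2}h^{-q})=O(n^{-1}+h^{2s})$. Chebyshev's inequality completes the proof. □
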